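# Sharp projection exponents for planning in switching-mode continuous POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Point-based planners for continuous-state POMDPs often store each α-function as a sum of Gaussians, which must be shortened after every backup. Brunskill, Kaelbling, Lozano-Pérez and Roy bounded the error of their switching-mode planner in terms of the error of this projection, but gave no rate at which it falls with the number $N_C$ of Gaussians. We determine the rate for models with nondegenerate Gaussian transition noise whose mode and observation probabilities sum to at most one. It is governed by a ratio $\kappa$ of mode width to noise width. Fix $\kappa$, the discount factor, and the size and scale of the reward and mode models. In a fixed dimension $D$, with $\kappa\ge1$, the best worst-case error is $\exp(-\Theta_D(N_C^{1/D}/\kappa))$. Over all dimensions it is $N_C^{-1/q+o(1)}$, where $q=\max\{2,1+\kappa^2\}$. A randomized projection attains this exponent up to a factor polynomial in $D$, and for fixed $\kappa$ it runs in polynomial time in exact arithmetic. The upper bounds hold for every horizon and observation model. The lower bounds are worst-case over observation models, and allow any finite number of α-functions with arbitrary means, covariances and signed weights.

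**Keywords** Partially observable Markov decision process · Planning · Gaussian mixture reduction · Dimension-free approximation

**Mathematics Subject Classifications** 90C40 · 68T37 · 41A25

## 1 Introduction

A robot that cannot observe its own position must plan over probability distributions on a continuous space. Partially observable Markov decision processes (POMDPs) describe such tasks, and point-based value iteration [18] solves them approximately by maintaining a finite set of α-functions. Porta et al. [19] showed that if the model is built from Gaussians, then so are the α-functions, and backups have a closed form. Brunskill et al. [4] extended this to switching-mode dynamics in their SM-POMDP planner. Every backup multiplies the number of Gaussians, so each new α-function must be projected back to a sum of $N_C$ components.

The main theorem of [4] compares the optimal $n$-step value function with the computed one:

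$$\|V_n^*-V_n^{SM}\|_\infty\le\frac{\epsilon_{PB}+\epsilon_{\rm proj}}{1-\gamma}.\tag{1}$$

Here $\epsilon_{PB}$ is the error of backing up at finitely many beliefs and $\epsilon_{\rm proj}$ is the error of the projection. The theorem does not say how $\epsilon_{\rm proj}$ depends on $N_C$. Of the three projections proposed in [4], one is bounded in terms of the components it discards, and one controls a different norm. The third evaluates the α-function on a grid of size exponential in the dimension.

We know of no later work that supplies a rate. Burks et al. [5] condense mixtures by clustering and evaluate the result empirically. Zhou et al. [21] bound the loss in terms of the error of projecting beliefs. Kara et al. [12] quantize the state space under Lipschitz assumptions. Their error is linear in the cell diameter, and so is of order $N^{-1/D}$ for $N$ cells on a compact domain. Simulation methods [1, 13] avoid dependence on the dimension, but do not produce α-functions in closed form.

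General results on Gaussian approximation do not settle the question either. The dimension-free rates of Girosi and Anzellotti [7] and the coresets of Phillips and Tai [17] scale with the total absolute weight of a mixture, which can grow with every backup. Closest to our fixed-dimensional result is the work of Ma et al. [14]. They show that, in the worst case, a one-dimensional Gaussian location mixture with $\sigma$-subgaussian mixing law needs order $\sigma\log(1/\delta)$ components for accuracy $\delta$ in total variation. Their approximants have positive weights and a fixed variance.

In this paper we replace $\epsilon_{\rm proj}$ in (1) by explicit bounds, under the model assumptions of Sections 2 and 3. Relative accuracy $\delta$ is achieved by each of the following numbers of Gaussians per mode component:

- $O_D\big(((1+\kappa)\log(1/\delta))^D\big)$, using a deterministic projection;
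- $O_{\kappa,\eta}(\delta^{-q-\eta})$ for any $\eta>0$, in every dimension, where $q=\max\{2,1+\kappa^2\}$;
- $O_\kappa((D+\log(1/\delta))^4\delta^{-q})$, using a randomized projection that succeeds with probability $1-\delta$ and runs in polynomial time for fixed $\kappa$.

We then show that the exponents $D$ and $q$ cannot be improved in the worst case, by any planner that stores sums of Gaussians.

Several of our tools are classical. The deterministic projection uses Gaussian lattice quadrature [9, 16]. The dimension-free projections combine truncated importance weights [10] with sampling or with Hilbert space greedy approximation [2, 11]. Conjugate exponents like ours occur in convex approximation in $L^p$ [6]. The lower bounds use sign-pattern counting [15, 20], with the restriction to integer inputs used by Bartlett and Williamson [3]. For $\kappa\le1$ the dimension-free upper bound is a direct application of the Hilbert space argument. The main new points are the exponent $1+\kappa^2$ for $\kappa>1$ and the matching lower bounds for value functions.

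Sections 2 and 3 fix the model. Section 4 describes the projections and Section 5 analyzes the resulting planner. Section 6 proves the lower bounds, and Section 7 discusses limitations.

## 2 POMDPs

The state space is $\mathbb R^D$, and the sets $A$ of actions and $Z$ of observations are finite. The discount factor is $\gamma\in(0,1)$, and $R_{\max}=\sup|r(s,a)|$. We assume that the transition density $p(s'|s,a)$ and the observation probabilities $p(z|s)$ are nonnegative, with

$$\int p(s'|s,a)\,ds'\le1,\qquad\sum_zp(z|s)\le1.$$

Any missing probability ends the episode. Finite sums of Gaussians cannot sum to one on all of $\mathbb R^D$, and this convention makes the backup equations of [4] exact.

A belief $b$ is a probability measure, and $\langle\alpha,b\rangle=\int\alpha\,db$. A finite set $\Gamma$ of bounded continuous functions defines the value function $V_\Gamma(b)=\max_{\alpha\in\Gamma}\langle\alpha,b\rangle$. Norms of value functions are suprema over all beliefs. By weak continuity, restricting to Gaussian mixture beliefs gives the same norms.

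An action $a$ and a choice of $\alpha_z\in\Gamma$ for each observation give the *backup*

$$\alpha(s)=r(s,a)+\gamma\int g(s')\,p(s'|s,a)\,ds',\qquad g=\sum_zp(z|\cdot)\,\alpha_z .\tag{2}$$

Note that $\|g\|_\infty\le\max_z\|\alpha_z\|_\infty$.

The Bellman operator $\mathcal H$ maximizes over all backups and is a $\gamma$-contraction. We put $V_n^*=\mathcal H^n0$ and $V_\infty^*=\lim_n V_n^*$. For a finite belief set $B$, the point-based operator $\mathcal H^{PB}$ keeps one best backup for each $b\in B$.

## 3 Switching-mode models

A *Gaussian* is a function $e^{-Q}$, where $Q$ is a quadratic polynomial with positive definite leading part. We write $\mathcal G_N$ for the real linear combinations of at most $N$ Gaussians. Throughout, $\xi$ is a standard normal vector.

As in [4], each reward $r(\cdot,a)$ lies in $\mathcal G_G$ and each $p(z|\cdot)$ lies in $\mathcal G_L$. There are $H$ modes with $F$ components each:

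$$\begin{aligned}p(s'|s,a)&=\sum_{h=1}^Hp(h|s,a)\,\mathcal N(s';\zeta_{ha}s+\beta_{ha},\Sigma_{ha}),\\ p(h|s,a)&=\sum_{f=1}^Fw_{fha}\exp\Big(-\tfrac12(s-\mu_{fha})^\top\Lambda_{fha}^{-1}(s-\mu_{fha})\Big).\end{aligned}\tag{3}$$

The matrices $\Sigma_{ha}$ and $\Lambda_{fha}$ are positive definite. Let $W=\max_a\sum_{f,h}|w_{fha}|$. If the weights and mode probabilities are nonnegative, then $W\le FH$.

The quantities that control projection are

$$M_{fha}=\Sigma_{ha}^{-1/2}\zeta_{ha}\Lambda_{fha}^{1/2},\qquad\kappa=\max_{f,h,a}\|M_{fha}\|_{\rm op},\qquad q=\max\{2,1+\kappa^2\},$$

together with $d=\max_{h,a}\operatorname{rank}\zeta_{ha}\le D$. We call $\kappa$ the *width ratio*. It is the width of a mode component after transport by the dynamics, measured in units of the noise. We assume $d\ge1$, since otherwise every backup already lies in $\mathcal G_{G+FH}$.

## 4 Approximating the α-functions

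### 4.1 Reduction to one operator

Substituting (3) into (2) gives $\alpha=r(\cdot,a)+\gamma\sum_{f,h}w_{fha}u_{fha}$. Dropping indices and writing $s=\mu+\Lambda^{1/2}x$, each term is

$$u(s)=e^{-|x|^2/2}\,\mathbb E\,g\big(\zeta\mu+\beta+\Sigma^{1/2}(Mx+\xi)\big).$$

Choose a $d$-dimensional subspace containing the range of $M$, and identify it with $\mathbb R^d$. Averaging over the part of $\xi$ orthogonal to this subspace gives a function $\bar g$ on $\mathbb R^d$ with $\|\bar g\|_\infty\le\|g\|_\infty$, such that

$$u(s)=e^{-(|x|^2-|Mx|^2/\kappa^2)/2}\,(T\bar g)(Mx),\tag{4}$$

where

$$Tg(y)=\omega(y)\,\mathbb E\,g(y+\xi),\qquad\omega(y)=e^{-|y|^2/(2\kappa^2)}.$$

The first factor in (4) is at most one. Its product with a Gaussian in $y=Mx$ is a Gaussian in $s$, because the two nonnegative quadratic forms vanish together only at $x=0$.

It therefore suffices to approximate $Tg$. A projection is *$\delta$-accurate with $N$ components* if, given $\|g\|_\infty\le1$, it returns an element of $\mathcal G_N$ within $\delta$ of $Tg$ on all of $\mathbb R^d$. We assume $0<\delta\le1/3$.

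Put $\nu=1+\kappa^{-2}$ and $Y_y=\exp(y\cdot\xi-\nu|y|^2/2)$. The Gaussian change of measure formula gives

$$Tg(y)=\mathbb E[g(\xi)Y_y],\qquad\mathbb E\,Y_y^\nu=1\quad\text{for every }y.\tag{5}$$

This moment identity is the source of the exponent $q$.

The reduction remains valid when $\kappa$ is increased. For the sampled and greedy projections we therefore assume $\kappa\ge1$, so that $1<\nu\le2$ and $1/\nu+1/q=1$. Both projections clip $Y_y$ at a level $\tau=\varepsilon^{1-q}$, where $\varepsilon$ is a fixed fraction of $\delta$. This level satisfies

$$\tau^{1-\nu}=\varepsilon,\qquad\tau^{2-\nu}=\varepsilon^{2-q},\qquad\tau^{-\nu}=\varepsilon^q.\tag{6}$$

### 4.2 Lattice projection

Let $\phi_v$ be the centered normal density with covariance $vI$. Set

$$K=\log(10d/\delta),\qquad\Delta=\pi/\sqrt{2K},\qquad\rho=\sqrt{2(1+\kappa^2)K}.$$

The lattice projection returns

$$\omega(y)\,\Delta^d\sum_{t\in\Delta\mathbb Z^d,\ \|t\|_\infty\le\rho}(\phi_{1/2}*g)(t)\,\phi_{1/2}(y-t).\tag{7}$$

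### 4.3 Sampled projection

Given a failure probability $\theta\in(0,1)$, set

$$\varepsilon=\delta/7,\qquad K=d+2q\log(1/\varepsilon)+\log(1/\theta),\qquad k=\lceil28K^2\rceil.$$

For $0<Y\le e^K$, define $\sigma(Y)=(Ye^{-K})^{1/K}$ and

$$\chi(Y)=Y\cdot\Pr\big[\operatorname{Bin}(k,\sigma(Y))\le k\sigma(\tau)\big].\tag{8}$$

This is a linear combination of the $k+1$ powers $Y^{1+i/K}$, $0\le i\le k$. For fixed $\xi$, every positive power of $Y_y$ is a Gaussian in $y$. Also, $|\xi|^2\le2K$ implies $Y_y\le e^K$ for all $y$.

The projection draws $m=\lceil CdK\varepsilon^{-q}\rceil$ independent copies of $\xi$, for a large absolute constant $C$. It returns the sample average of

$$X_y=\mathbf 1\{|\xi|^2\le2K\}\,g(\xi)\,\chi(Y_y).$$

### 4.4 Greedy projection

Set $\varepsilon=\delta/3$ and $\Phi_y=Y_y/(1+Y_y/\tau)$. Start from $g_0=g(\xi)$. While some $y$ satisfies $|\mathbb E[g_j\Phi_y]|>\varepsilon$, put

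$$g_{j+1}=g_j-\psi_j,\qquad\psi_j=\tau^{-1}\operatorname{sign}(\mathbb E[g_j\Phi_y])\,\Phi_y .$$

When no such $y$ remains, replace each function $f_j(y)=\mathbb E[\psi_j\Phi_y]$ by the short sum of Gaussians constructed in Section 5.3, and return the total. Like the residual fitting heuristic of [4], this procedure repeatedly corrects a point of large error.

### 4.5 Planning

We analyze the synchronous iteration to which (1) refers. Put $U=2R_{\max}/(1-\gamma)$ and start from $\Gamma_0=\{0\}$. At each step, do the following for every $b\in B$:

1. Select the best backup (2) at $b$.
2. For each of its $FH$ terms, project $T(\bar g/U)$, multiply by $U$, and substitute the result in (4).

The resulting functions form $\Gamma_n$, and $V_n^{SM}=V_{\Gamma_n}$. We let $\epsilon_{PB}$ be the largest value of $\|\mathcal HV_j^{SM}-\mathcal H^{PB}V_j^{SM}\|_\infty$ over $j<n$.

## 5 Analysis

**Theorem 1** *Consider a model as in Sections 2 and 3, and let $0<\delta\le\min\{1/3,(1-\gamma)/(2W)\}$. The planner of Section 4.5 uses at most $N_C=G+FHN$ Gaussians per α-function, and for every $n$,*

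$$\|V_n^*-V_n^{SM}\|_\infty\le\frac{\epsilon_{PB}}{1-\gamma}+\frac{2WR_{\max}}{(1-\gamma)^2}\,\delta .$$

*The number $N$ depends on the projection as follows.*

*(a) For the lattice projection, $N\le\big(2\sqrt{1+\kappa^2}\,\log(10d/\delta)\big)^d$.*

*(b) For the sampled projection, $N=O_\kappa\big((d+\log\frac1{\delta\theta})^4\delta^{-q}\big)$, and the error bound holds with probability at least $1-n|B|FH\theta$.*

*(c) For the greedy projection, $N=O_{\kappa,\eta}(\delta^{-q-\eta})$ for any chosen $\eta>0$, independently of $d$ and $D$.*

*Proof* Lemmas 2–4 below show that the projections are $\delta$-accurate with these values of $N$. In case (b), take a union bound over the $n|B|FH$ calls, each of which uses fresh samples.

Suppose that all functions in $\Gamma_{j-1}$ are bounded by $U$. Then $\|g\|_\infty\le U$ in (2), so every exact backup is bounded by $R_{\max}+\gamma U$. By (4), projection changes it by at most $\gamma W\delta U\le R_{\max}$. The projected function is thus bounded by $2R_{\max}+\gamma U=U$.

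By induction, $\epsilon_{\rm proj}\le W\delta U$ at every step. As in [4], contraction and the triangle inequality give

$$\|V_j^*-V_j^{SM}\|_\infty\le\gamma\|V_{j-1}^*-V_{j-1}^{SM}\|_\infty+\epsilon_{PB}+W\delta U .$$

Summing the geometric series completes the proof. □

None of the component counts depends on $|A|$, $|Z|$ or $L$, and only the failure probability in (b) depends on $n$. We do not improve the point-based term, but we will need to know that it can be made small.

**Lemma 1** *For every model and $\eta>0$, there is a finite set $B$ such that $\epsilon_{PB}\le\eta$ for all $n$, provided the stored α-functions are bounded by $U$.*

*Proof* The functions (2) with $\|g\|_\infty\le U$ are uniformly Lipschitz and are dominated by one function that vanishes at infinity. They therefore have a finite $\eta/6$-net in the uniform norm.

Choose a finite $B$ such that every belief $b'$ has some $b\in B$ whose integrals of the net functions agree with those of $b'$ to within $\eta/6$. Then $|\langle\alpha,b\rangle-\langle\alpha,b'\rangle|\le\eta/2$ for every backup $\alpha$. The best backup at $b$ is consequently within $\eta$ of optimal at $b'$. □

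### 5.1 Lattice projection analysis

**Lemma 2** *The lattice projection is $\delta$-accurate with at most $(2\sqrt{1+\kappa^2}\,K)^d$ components.*

*Proof* In one dimension, Poisson summation gives, for every $v\ge1/4$ and $c\in\mathbb R$,

$$\Big|\Delta\sum_{t\in\Delta\mathbb Z}\phi_v(t-c)-1\Big|\le2\sum_{j\ge1}e^{-Kj^2}\le3e^{-K}.\tag{9}$$

We have $3de^{-K}=0.3\delta$. The corresponding $d$-dimensional sum is therefore within $0.6\delta$ of one.

First consider (7) without the restriction $\|t\|_\infty\le\rho$. Since

$$\phi_{1/2}(y-t)\,\phi_{1/2}(t-x)=\phi_1(y-x)\,\phi_{1/4}\big(t-\tfrac{x+y}2\big),$$

the unrestricted sum equals

$$\omega(y)\int g(x)\phi_1(y-x)\Big[\Delta^d\sum_t\phi_{1/4}\big(t-\tfrac{x+y}2\big)\Big]dx .$$

This is within $0.6\delta$ of $Tg(y)$.

Each omitted point $t$ has a coordinate with $|t_i|>\rho$. The inequality $y_i^2/\kappa^2+(y_i-t_i)^2\ge t_i^2/(1+\kappa^2)$ then gives

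$$e^{-y_i^2/(2\kappa^2)}\phi_{1/2}(y_i-t_i)\le\sqrt2\,e^{-K}\phi_1(y_i-t_i).$$

Use $|\phi_{1/2}*g|\le1$, apply (9) in every coordinate, and sum over $i$. The omitted terms contribute at most $\sqrt2\,de^{-K}(1+3e^{-K})^d\le0.2\delta$.

Finally, the number of retained points per axis is at most $1+2\rho/\Delta=1+\frac4\pi\sqrt{1+\kappa^2}\,K\le2\sqrt{1+\kappa^2}\,K$. □

### 5.2 Sampled projection analysis

**Lemma 3** *The sampled projection has $m(k+1)=O(dK^3\varepsilon^{-q})$ components. It is $\delta$-accurate with probability at least $1-\theta$.*

*Proof* We first show that (8) acts as a clip at level $\tau$. For $e^{-K}\le Y\le e^K$, both $\sigma(Y)$ and $\sigma(\tau)$ lie in $[e^{-2},1]$, so

$$|\sigma(Y)-\sigma(\tau)|\ge\frac{|\log(Y/\tau)|}{e^2K}.$$

By Hoeffding's inequality, the probability in (8) differs from $\mathbf 1\{Y\le\tau\}$ by at most $e^{-\log^2(Y/\tau)}\le2\min\{Y/\tau,\tau/Y\}$. For $Y<e^{-K}$ we have $Y\le\varepsilon$. Hence, for all $0<Y\le e^K$,

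$$0\le\chi(Y)\le\min\{Y,2\tau\},\qquad Y-\chi(Y)\le\varepsilon+2Y^\nu\tau^{1-\nu}.\tag{10}$$

Next we bound the bias. Markov's inequality applied to $e^{|\xi|^2/4}$ gives $\Pr[|\xi|^2>2K]\le2^{d/2}e^{-K/2}\le\varepsilon^q$. By Hölder's inequality and (5), this event contributes at most $\varepsilon$ to $\mathbb EY_y$. Together with (6) and (10), this yields

$$|\mathbb EX_y-Tg(y)|\le4\varepsilon\quad\text{for all }y.$$

It remains to control the fluctuation uniformly in $y$. By (5), (6) and (10), we have $|X_y|\le2\tau$ and $\mathbb EX_y^2\le2\varepsilon^{2-q}$. Bernstein's inequality shows that, for fixed $y$, the sample average differs from $\mathbb EX_y$ by more than $\varepsilon$ with probability at most $2\exp(-m\varepsilon^q/7)$.

Suppose $|\xi|^2\le2K$. If $|y|\ge4\sqrt K$, then $Y_y\le e^{-K}\le\varepsilon$. The fluctuation at such $y$ is therefore always at most $2\varepsilon$. If $|y|\le4\sqrt K$, then

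$$|\nabla_y\log Y_y|\le10\sqrt K,\qquad\Big|\frac{d\chi}{d\log Y}\Big|\le e^K\Big(1+\frac kK\Big).$$

The second bound holds because a binomial distribution function is $k$-Lipschitz in the success probability. Thus $X_y$ and its mean are $e^{O(K)}$-Lipschitz on this ball.

Choose a net of $e^{O(dK)}$ points in the ball, fine enough that both functions change by at most $\varepsilon$ between any point and the net. If $C$ is large enough, a union bound shows that the fluctuation is at most $\varepsilon$ on the net, with probability at least $1-e^{-K}\ge1-\theta$. It is then at most $3\varepsilon$ everywhere, and the total error is at most $7\varepsilon=\delta$. □

### 5.3 Greedy projection analysis

**Lemma 4** *For every $\eta>0$, the greedy projection can be made $\delta$-accurate with $O_{\kappa,\eta}(\delta^{-q-\eta})$ components, in any dimension.*

*Proof* We have $0\le Y_y-\Phi_y\le Y_y^\nu\tau^{1-\nu}$ and $\Phi_y\le\min\{Y_y,\tau\}$. By (5) and (6),

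$$|Tg(y)-\mathbb E[g\Phi_y]|\le\varepsilon,\qquad\mathbb E\Phi_y^2\le\tau^{2-\nu}.$$

Each greedy step therefore satisfies

$$\mathbb Eg_{j+1}^2\le\mathbb Eg_j^2-2\varepsilon/\tau+\tau^{-\nu}=\mathbb Eg_j^2-\varepsilon^q .$$

Since $\mathbb Eg_0^2\le1$, the procedure stops after at most $\varepsilon^{-q}$ steps. At that point $\|Tg-\sum_jf_j\|_\infty\le2\varepsilon$. It suffices to approximate each $f_j$ to within $\varepsilon^{q+1}$ using $O_{\kappa,\eta}(\varepsilon^{-\eta})$ Gaussians.

We first reduce to two variables. The random variable $\psi_j$ has the form $\psi(e\cdot\xi)$, for a unit vector $e$ and a function $|\psi|\le1$. Write $t=e\cdot y$ and $\rho=|y-te|$. Rotation invariance gives $f_j(y)=\varphi(t,\rho)$, where, for $v\in\mathbb R^2$ and a two-dimensional $\xi$,

$$\varphi(v)=\mathbb E\Big[\psi(\xi_1)\,c\big(v\cdot\xi-\nu|v|^2/2\big)\Big],\qquad c(\ell)=\frac{e^\ell}{1+e^\ell/\tau}.$$

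The function $\varphi$ is even in its second argument.

The logistic function has bounded derivatives of every order, so $|c^{(i)}(\ell)|\le C_ie^\ell$ uniformly in $\tau$. Differentiating under the expectation and changing measure as in (5), we find that every partial derivative of $\varphi$ of order $i$ is bounded by

$$C_i'(1+|v|)^i\,e^{-|v|^2/(2\kappa^2)}.$$

Hence $\|(-\nabla^2+|v|^2)^l\varphi\|_2\le C_{\kappa,l}$ for every integer $l\ge0$, uniformly in $\psi$ and $\tau$.

By Fact 2 of the Appendix, truncating the Hermite expansion of $\varphi$ at total degree $k$ causes uniform error $O_{\kappa,l}(k^{2-l})$. Choose $l$ with $(l-2)\eta/2\ge q+1$. Then some $k=O_{\kappa,\eta}(\varepsilon^{-\eta/2})$ makes this error at most $\varepsilon^{q+1}/2$.

The truncated expansion contains only even powers of $\rho$, and $\rho^2=|y|^2-t^2$. It therefore has the form $e^{-|y|^2/2}P(t,|y|^2)$, where the polynomial $P$ has degree at most $k$ in each variable. For $0<\iota\le1$, the function

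$$e^{-|y|^2/2}\,P\Big(\frac{e^{\iota t}-1}\iota,\ \frac{1-e^{-\iota|y|^2}}\iota\Big)$$

lies in $\mathcal G_{(k+1)^2}$. As $\iota\to0$, it converges locally uniformly to the truncated expansion. The two arguments of $P$ are bounded in absolute value by $|y|e^{|y|}$ and $|y|^2$, so the Gaussian factor makes the convergence uniform on $\mathbb R^d$. A small enough $\iota$ gives the required accuracy. □

### 5.4 Computational complexity

We count exact real arithmetic operations, including elementary functions and normal sampling. The function $g$ in (2) has at most $|Z|LN_C$ components. Each lattice weight in (7), and each evaluation of $\bar g$ for the sampled projection, is a closed-form Gaussian integral of $g$. It costs $O(|Z|LN_CD^3)$ operations. The coefficients of (8) can be computed in time polynomial in $k$.

Both projections thus run in time polynomial in $N_C$, $|Z|$, $L$ and $D$. For fixed $\kappa$, the sampled projection is polynomial in the model size, $1/\delta$ and $\log(1/\theta)$. The greedy projection requires a nonconvex search over $y$, and we claim no running time for it.

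## 6 Lower bounds

Let $\mathcal M(D,\kappa)$ be the class of models on $\mathbb R^D$ with width ratio $\kappa$ and

$$|A|=|Z|=H=2,\qquad F=G=1,\qquad W=R_{\max}=1.$$

The number $L$ of observation components is unrestricted, as it is in Theorem 1. For $2\le n\le\infty$, define

$$e_n(N_C,D,\kappa)=\sup_{\mathcal M(D,\kappa)}\ \inf_{\Gamma\subset\mathcal G_{N_C}\text{ finite}}\|V_n^*-V_\Gamma\|_\infty .$$

This is the worst-case error of an ideal planner, with unlimited time and arbitrarily many α-functions.

**Theorem 2** *Let $\kappa>0$, $N_C\ge2$ and $2\le n\le\infty$.*

*(a) For every $D\ge1$,*
$$e_n(N_C,D,\kappa)\ge c_D\,\gamma\,N_C^{-2}\exp\big(-54DN_C^{1/D}/\kappa\big).$$

*(b) For every $\eta>0$, there is a dimension $D=O_{\kappa,\eta}(\log N_C)$ such that*
$$e_n(N_C,D,\kappa)\ge c_{\kappa,\eta}\,\gamma\,N_C^{-1/q-\eta}.$$

*The positive constants $c_D$ and $c_{\kappa,\eta}$ depend only on their subscripts.*

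In this section $T$, $\omega$, $\nu$ and $Y_y$ are defined on $\mathbb R^D$ with the given $\kappa$, even when $\kappa<1$. We first show that value functions can imitate any $Tg$. We then show that these functions are too numerous to be approximated by short sums of Gaussians.

### 6.1 Encoding a function in the observations

**Lemma 5** *Let $g:\mathbb R^D\to[-1,1]$ be measurable, let $X\subset\mathbb R^D$ be finite, and let $\eta>0$. Put $v_g=\frac\gamma4(3\omega+Tg)$. Some model in $\mathcal M(D,\kappa)$ satisfies*

$$|V_n^*(b)-\langle v_g,b\rangle|\le\eta$$

*for all $2\le n\le\infty$ and all beliefs $b$ supported on $X$.*

*Proof* The agent will be rewarded for guessing a hidden mode, with $g$ determining the reliability of its sensor.

Put $\pi_+^0=(3+g)/4$ and $\pi_-^0=(1-g)/4$, so that $\pi_+^0\ge\pi_-^0\ge0$ and $\pi_+^0+\pi_-^0=1$. There are nonnegative finite sums of Gaussians $\pi_\pm$ with $\sup(\pi_++\pi_-)<1$ and

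$$\mathbb E\,|\pi_\pm-\pi_\pm^0|(x+\xi)\le\eta/2\qquad(x\in X).$$

To obtain them, cut off $\pi^0_\pm$ outside a large ball, convolve with a narrow normal density, and multiply by a constant slightly below one. Then replace the convolutions by finite sums over a fine partition. These sums converge uniformly because the normal density is uniformly continuous.

Let actions, observations and modes take the values $\pm1$. For a vector $\beta\ne0$, define

$$p(h|s,a)=\tfrac12\omega(s),\qquad s'=s+h\beta+\xi,\qquad r(s,a)=e^{-|s-a\beta|^2/|\beta|},$$
$$p(z|s)=\pi_+(s-z\beta)+\pi_-(s+z\beta).$$

For large $|\beta|$ we have $\sum_zp(z|s)\le1$ everywhere, because one of $s\pm\beta$ is far from the origin. The model then belongs to $\mathcal M(D,\kappa)$.

Let $|\beta|\to\infty$, with the initial state $x$ in $X$. The first reward tends to zero. The probability of surviving the second transition also tends to zero, so the total contribution of the third and later rewards vanishes.

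At the second state $s'=x+h\beta+\xi$, we have $r(s',a)\to\mathbf 1\{a=h\}$ and $p(z|s')\to\pi_{zh}(x+\xi)$. By bounded convergence, the value of a policy whose second action is $a(z)$ tends to

$$\frac\gamma2\sum_z\langle T\pi_{za(z)},b\rangle .$$

The convergence is uniform over policies, horizons $n\ge2$ and beliefs on $X$. The maximum of this limit is $\gamma\max_\pm\langle T\pi_\pm,b\rangle$, which is within $\eta/2$ of $\gamma\langle T\pi_+^0,b\rangle=\langle v_g,b\rangle$. A sufficiently large $|\beta|$ proves the lemma. □

### 6.2 Counting sums of Gaussians

**Lemma 6** *Let $X\subset\Delta\{0,\dots,J\}^D$, where $\Delta>0$ and $J\ge1$, and suppose that $m=|X|\ge4N_C(D+1)^2$. Every axis-parallel cube in $\mathbb R^X$ of half-width $\lambda$ contains a point $v$ such that*

$$\frac1m\sum_{x\in X}|f(x)-v_x|\ge\frac\lambda{400DJ}\qquad\text{for all }f\in\mathcal G_{N_C}.$$

*Proof* At the point $x=\Delta(n_1,\dots,n_D)$, a weighted Gaussian takes the value

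$$w\prod_iu_i^{n_i}\prod_{i\le j}u_{ij}^{n_in_j},$$

where the real parameters $w,u_i,u_{ij}$ do not depend on $x$. There are at most $(D+1)^2$ of them. So each $f(x)$ is a polynomial of degree at most $3D^2J^2$ in $P=\lfloor m/4\rfloor\ge m/8$ variables, some possibly unused.

Divide each side of the cube into $Q=100DJ$ equal intervals, and extend the two end intervals to infinity. Each $f$ determines a word in $\{1,\dots,Q\}^X$ that records the interval containing each $f(x)$. This word is determined by the signs of $m(Q-1)$ polynomials. By Fact 1, at most $(192eD^2J^2Q)^{m/4}$ words occur.

At most $2^mQ^{m/4}$ words differ from a given word in at most $m/4$ positions. The product of the two counts is

$$(3072e\,D^2J^2Q^2)^{m/4}<Q^m .$$

Some word therefore differs from every occurring word in more than $m/4$ positions. Let $v$ consist of the midpoints of its intervals, taken before extension. In each position of disagreement, $|f(x)-v_x|\ge\lambda/Q$. □

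For a finite set $X$, let $\lambda(X)$ be the largest $\lambda$ such that every vector in $[-\lambda,\lambda]^X$ is the restriction of some $Tg$ with $\|g\|_\infty\le1$. The set of these restrictions is convex, and it is compact by weak-$*$ compactness. By (5), its support function is $c\mapsto\mathbb E|\sum_xc_xY_x|$. Hence

$$\lambda(X)=\min_{\|c\|_1=1}\mathbb E\Big|\sum_{x\in X}c_xY_x\Big|.\tag{11}$$

**Lemma 7** *For $X$ as in Lemma 6 and $2\le n\le\infty$,*
$$e_n(N_C,D,\kappa)\ge\frac{\gamma\lambda(X)}{4800DJ}.$$

*Proof* The restrictions of the functions $v_g$ fill a cube of half-width $\gamma\lambda(X)/4$. By Lemma 6, there is a $g$ such that every $f\in\mathcal G_{N_C}$ has mean absolute distance at least $\gamma\lambda(X)/(1600DJ)$ from $v_g$ on $X$. Take the model of Lemma 5 for this $g$.

Suppose that $\|V_n^*-V_\Gamma\|_\infty\le\epsilon$, and let $\alpha\in\Gamma$ be optimal at the uniform belief on $X$. The point-mass beliefs show that $\alpha-v_g\le\epsilon+\eta$ at every point of $X$. The uniform belief shows that the mean of $\alpha-v_g$ is at least $-(\epsilon+\eta)$. Since $|t|=2\max\{t,0\}-t$, the mean of $|\alpha-v_g|$ is at most $3(\epsilon+\eta)$. Compare the two bounds and let $\eta\to0$. □

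### 6.3 Fixed dimension

*Proof of Theorem 2(a)* Put

$$J=\big\lceil(4N_C(D+1)^2)^{1/D}\big\rceil\le17N_C^{1/D},\qquad\Delta^2=\pi\kappa/J,\qquad X=\Delta\{0,\dots,J-1\}^D .$$

Given $v\in\mathbb R^X$, define

$$g(y)=\sum_{x\in X}\frac{v_x}{\omega(x)}\Big(\frac\Delta{2\pi}\Big)^D\int_{[-\pi/\Delta,\pi/\Delta]^D}e^{|t|^2/2}\cos\big(t\cdot(y-x)\big)\,dt .$$

Gaussian smoothing cancels the factor $e^{|t|^2/2}$. The remaining normalized integral equals one at $y=x$ and vanishes at the other lattice points. Thus $Tg=v$ on $X$. Moreover,

$$\|g\|_\infty\le J^D\|v\|_\infty\exp\Big(\frac{D\Delta^2J^2}{2\kappa^2}+\frac{D\pi^2}{2\Delta^2}\Big)=J^De^{\pi DJ/\kappa}\|v\|_\infty .$$

So $\lambda(X)\ge J^{-D}e^{-\pi DJ/\kappa}$. Lemma 7 and the inequality $17\pi<54$ give the claim. □

### 6.4 Growing dimension

*Proof of Theorem 2(b)* We first find one good set of points, and then take its Cartesian powers.

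Let $X_k=\{re_1,\dots,re_k\}\subset\mathbb R^k$, where the $e_i$ are the coordinate vectors. We claim that $r>0$ can be chosen so that

$$\lambda(X_k)\ge k^{-1/q-o(1)}\qquad(k\to\infty).\tag{12}$$

The variables $Y_i=e^{r\xi_i-\nu r^2/2}$ in (11) are independent and identically distributed. Let $Y_i'$ be independent copies, built from $\xi_i'$, and put $S_i=Y_i-Y_i'$. Then $2\,\mathbb E|\sum c_iY_i|\ge\mathbb E|\sum c_iS_i|$. The right side is convex in $c$ and is invariant under permutations and sign changes. On $\|c\|_1=1$, it is therefore smallest at $c=(1/k,\dots,1/k)$. This gives

$$\lambda(X_k)\ge\frac1{2k}\,\mathbb E\Big|\sum_iS_i\Big| .$$

If $\kappa\le1$, take $r=1$. The central limit theorem gives $\mathbb E|\sum S_i|\ge c_\kappa\sqrt k$ for large $k$, which is (12) with $q=2$.

If $\kappa>1$, define $t$ by $\Pr[\xi_1>t]=1/k$, so that $t^2\sim2\log k$, and take $r=t/\nu$. With probability at least $1-e^{-1/2}>1/3$, some index $i$ has $\xi_i>t$ and $\xi_i'<0$. For that index,

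$$S_i\ge e^{t^2/(2\nu)}\big(1-e^{-t^2/\nu}\big)=k^{1/\nu-o(1)} .$$

Conditionally on their magnitudes, the $S_i$ have independent uniform signs. Jensen's inequality then gives $\mathbb E|\sum S_i|\ge\mathbb E\max_i|S_i|$. Since $1/\nu-1=-1/q$, this proves (12).

For a product $X\times X'$, we have $Y_{(x,x')}=Y_xY_{x'}$, where the two factors depend on independent coordinates of $\xi$. Applying (11) to one factor at a time yields

$$\mathbb E\Big|\sum_{x,x'}c_{xx'}Y_xY_{x'}\Big|\ge\lambda(X)\sum_x\mathbb E\Big|\sum_{x'}c_{xx'}Y_{x'}\Big|\ge\lambda(X)\lambda(X')\,\|c\|_1 .$$

Thus $\lambda(X\times X')\ge\lambda(X)\lambda(X')$.

Now fix $k=k(\kappa,\eta)\ge2$ with $\lambda(X_k)\ge k^{-1/q-\eta/2}$. Let $j$ be the least positive integer with $k^j\ge4N_C(kj+1)^2$. Put $D=kj$ and $X=X_k^j\subset r\{0,1\}^D$. Then

$$D=O_k(\log N_C),\qquad|X|=O_k(N_C\log^2N_C),\qquad\lambda(X)\ge|X|^{-1/q-\eta/2}.$$

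Apply Lemma 7 with $J=1$. The logarithmic factors are absorbed by the remaining factor $N_C^{-\eta/2}$. □

### 6.5 Summary

**Corollary 1** *Fix $\gamma\in(0,1)$ and $2\le n\le\infty$. For fixed $D$ and $\kappa\ge1$, all sufficiently large $N_C$ satisfy*

$$\exp\big(-55DN_C^{1/D}/\kappa\big)\le e_n(N_C,D,\kappa)\le\exp\big(-N_C^{1/D}/(6\kappa)\big).$$

*For every fixed $\kappa>0$, as $N_C\to\infty$,*

$$\sup_De_n(N_C,D,\kappa)=N_C^{-1/\max\{2,\,1+\kappa^2\}+o(1)} .$$

*Proof* The lower bounds follow from Theorem 2. For the upper bounds, apply Theorem 1(a) and (c) with $N=\lfloor(N_C-1)/2\rfloor$, and make $\epsilon_{PB}$ arbitrarily small by Lemma 1. In case (a), use $2^{1/D}\cdot2\sqrt{1+\kappa^2}\le4\sqrt2\,\kappa<6\kappa$. For $n=\infty$, run sufficiently many steps. □

The dimension in Theorem 2(b) is only logarithmic in $N_C$. The exponent $q$ therefore cannot be lowered even at the price of a factor polynomial in $D$. Table 1 collects the results.

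**Table 1** Gaussians per mode component for relative accuracy $\delta$

| Projection | Components | Computation | Worst-case optimality |
|---|---|---|---|
| Lattice | $(2\sqrt{1+\kappa^2}\log(10d/\delta))^d$ | Deterministic, closed form | Order optimal as $\delta\to0$, for fixed $d=D$ and $\kappa\ge1$ |
| Sampled | $O_\kappa((d+\log\frac1{\delta\theta})^4\delta^{-q})$ | Randomized, polynomial for fixed $\kappa$ | Exponent $q$ optimal among bounds polynomial in $D$ |
| Greedy | $O_{\kappa,\eta}(\delta^{-q-\eta})$ | No time bound claimed | Exponent $q$ optimal |

## 7 Conclusion

We have replaced the projection term in the SM-POMDP error bound by explicit rates, with exponents that are optimal in the worst case. In a fixed dimension, polylogarithmically many Gaussians per mode component suffice. Over all dimensions, the error decays polynomially. Its exponent equals $1/2$ up to $\kappa=1$ and $1/(1+\kappa^2)$ beyond.

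The results have several limitations:

- The dimension-free bounds are useful only for moderate $\kappa$. A model that covers a large region with narrow mode components may itself need a large $F$.
- The sampled and greedy projections can produce large weights of opposite signs. We have not studied their numerical stability or run experiments.
- The hard observation models vary with $N_C$, so a particular model may admit a faster rate.
- We give no bound on the size of the belief set, so polynomial-time projection does not imply polynomial-time planning.

## Appendix

**Fact 1** (Warren [20], in the form given by Goldberg and Jerrum [8]) *Consider $M\ge P$ real polynomials in $P$ variables, each of degree at most $k\ge1$. They realize at most $(8ekM/P)^P$ sign vectors in $\{-1,0,1\}^M$.*

**Fact 2** (Hermite expansions) *The Hermite functions $h_{ij}$ form an orthonormal basis of $L^2(\mathbb R^2)$. Each is $e^{-|v|^2/2}$ times a product of Hermite polynomials of degrees $i$ and $j$, and has the parity of $j$ in its second argument. They satisfy $\|h_{ij}\|_\infty\le1$ and $(-\nabla^2+|v|^2)h_{ij}=(2i+2j+2)h_{ij}$.*

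For a Schwartz function $\varphi$, integration by parts therefore bounds the coefficient of $h_{ij}$ by $(2i+2j+2)^{-l}\|(-\nabla^2+|v|^2)^l\varphi\|_2$. For $l\ge3$, summing over $i+j>k$ gives the truncation bound used in Lemma 4.
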